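# A poly(log log) approximation for minimum-latency car-sharing with single-stop requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study car-sharing in an arbitrary symmetric metric, where the cars have equal speeds and each may serve at most $a$ requests. The objective is total latency, for which Luo and Spieksma gave an $a$-approximation. When the pick-up and drop-off location of each request coincide, we give an $O((\log\log a)^3)$-approximation. This case is the multi-depot minimum latency problem with a uniform hard capacity. For general requests we give an $O(\sqrt a)$-approximation. Both algorithms are deterministic, run in polynomial time with $a$ as part of the input, and never exceed the capacity. The method also gives a polynomial-time $O((\log\log n)^3)$-approximation for the Freeze-Tag problem with $n$ robots in a general metric.

## 1 Introduction

A set $D$ of cars must serve a set $R$ of requests. Car $k$ starts at $d_k$, and request $j$ asks for a ride from $s_j$ to $t_j$. No car may serve more than $a$ requests, and $|R|\le a|D|$. The *latency* of a request is the time at which it is dropped off. We consider two problems, using the names of Luo and Spieksma [11].

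- **$\mathrm{CS}_{lat}$.** Allocate the requests and route the cars so that the sum of the latencies is minimum.
- **$\mathrm{CS}_{lat,s=t}$.** The same problem for single-stop requests, that is, with $s_j=t_j$ for all $j$.

The setting in which every car serves exactly $a$ requests is the case $|R|=a|D|$.

**Motivation.** Vans, shuttles and delivery trucks serve many customers per trip, so the dependence of a guarantee on $a$ matters. A hard capacity also forces cars to cooperate.

Take a star with $a$ unit edges. Put a car at the centre, and a car and $a+1$ single-stop requests at each leaf. If the central car fetches one request from every leaf, the total latency is $a^2$. Now arrange the cars in a binary tree instead. Each car takes over the surplus of its children and leaves correspondingly more of its own requests to its parent. The latency drops to $O(a\log a)$. In a general metric, the algorithm must decide where such hand-overs take place.

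**Related work.** Bei and Zhang [3] introduced car-sharing with $a=2$ and the objective of total travel time. For latency, Luo and Spieksma [11] obtained ratios $5/3$ and $3/2$ for the two problems above when $a=2$. For general $a$, their transportation algorithm has ratio $a$, and we know of no better published guarantee in general metrics. For total travel time with $|R|=a|D|$, the ratio $O(\sqrt a)$ is known [10, 13].

Without capacities, multi-depot minimum latency has constant-factor approximations [5, 12]. With a uniform hard capacity, Das, Jain and Kumar [6] obtained a constant factor for the min-max objective. They also pass clients between vehicles, but their objective involves a single distance scale.

Hand-over trees resemble the wake-up trees of the Freeze-Tag problem [1]. The best polynomial-time ratio we know for that problem in general metrics is $O(\sqrt{\log n})$, due to Könemann, Levin and Sinha [8].

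**Our results.**

| Problem (general metric, polynomial time) | Previous ratio | This paper |
|---|---|---|
| $\mathrm{CS}_{lat,s=t}$ | $a$ [11] | $O((\log\log a)^3)$ (Theorem 12) |
| $\mathrm{CS}_{lat}$ | $a$ [11] | $O(\sqrt a)$ (Theorem 13) |
| Freeze-Tag | $O(\sqrt{\log n})$ [8] | $O((\log\log n)^3)$ (Theorem 14) |

Theorem 12 is the main result. We first ignore the capacity. Restoring it then amounts to finding a cheap flow between the cars that has small in-degrees. To find this flow we precompute *hubs*, which are shallow trees of cars that merge many incoming arcs. We then solve one transportation problem in which surplus may pass through hubs.

A transportation problem can limit the number of units entering a hub, but not the number of arcs. We connect the two through *batch sizes*, which are read off from an ordinary minimum-cost assignment.

## 2 Preliminaries

**Notation.** The travel times $w$ are rational, non-negative and symmetric, and obey the triangle inequality. We identify a car with its location. Until Section 4.2 all requests are single-stop. OPT denotes the optimal total latency, and we assume $3\le a\le |R|$.

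A bipartite matching solves the instance if $\mathrm{OPT}=0$. Otherwise we scale all distances to integer multiples of $|R|$, so that $\mathrm{OPT}\ge|R|$.

Logarithms are binary, and a power of two may have a negative exponent. Let $L$ be the smallest power of $4$ with $L\ge\log(2a)$, and define $J$ by $4^J=4L$. Then $L\ge4$ and $J=O(\log\log a)$. Let $Q$ be the set of powers of two in $[1,a]$, so $|Q|\le L$.

**Hosts and flows.** We first give every request a *host* car, ignoring the capacity. Let $b(k)$ be the number of requests hosted by $k$. Car $k$ has $b(k)-a$ *surplus units* if $b(k)>a$, and $a-b(k)$ *free seats* otherwise.

A *flow* is a list of arcs between cars. Each arc $(u,v)$ has a positive integer amount and a *length*, which is a power of two that is at least $w(u,v)$. Loops are discarded.

- The *cost* of a flow is the sum over its arcs of amount times length.
- Its *width* is the largest number of arcs of one length that enter one car.
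- It is *balancing* if $b(k)+\text{inflow}(k)-\text{outflow}(k)\le a$ for every car $k$.

We use three known facts.

1. By pushing along undirected cycles, any uncapacitated integer flow can be changed so that its support is a forest. This adds no arc, preserves the net supplies and does not raise the cost. We call this *making a forest*, and we root each component arbitrarily. We use such forests in the manner of [9].
2. A fractional assignment of items to cars can be made integral within its support, with no load exceeding the ceiling of its fractional value.
3. Orienteering has a polynomial-time 3-approximation [2]. That is, given points and a length bound, one can find a path within the bound that visits at least a third of the maximum possible number of points. The start may be fixed or free.

The next four lemmas are elementary and are proved in Appendix A. All their constructions take polynomial time.

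**Lemma 1 (gathering).** *Suppose units located at cars are divided into bins of at most $a$ units. Suppose the cars holding units of any one bin are pairwise within distance $\ell$, a power of two. After exchanging units between bins, preserving the bin sizes, every bin can be moved onto at most two of the cars that originally held its units. The flow that does this has arcs of length $\ell$ only, width at most 2, and cost at most $L\ell$ per unit.*

A gathered bin can therefore be shipped to any car on at most two arcs.

**Lemma 2 (thinning).** *Suppose units are sent from origins to destinations, and let $\theta>0$. The units can be re-paired, using only origin–destination pairs already in use, so that the following holds. After fewer than $\theta$ units are set aside at each origin, a destination that is due $x$ units receives its remaining units from at most $1+x/\theta$ origins.*

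**Lemma 3 (hand-over).** *Suppose the hosts have routes through their requests with total latency $\Lambda$. From a balancing flow of width at most $\Delta\ge1$ and cost $c$, one obtains a feasible allocation and routes with total latency $O(\Lambda+|R|+c\log(2\Delta))$.*

The last lemma adapts the greedy algorithm of Chekuri and Kumar [5].

**Lemma 4.** *Let $\alpha\ge1$ be given. Suppose there exist an assignment of requests to cars and numbers $\ell_j^*$ of polynomial bit length with this property: for every $X$, the requests of a car with $\ell^*_j\le X$ are within distance $X$ of it and lie on a path from it of length at most $\alpha X$.*

*Then one can compute powers of two $\tau_j\ge1$, called scales, with $\sum_j\tau_j=O(|R|+\sum_j\ell^*_j)$, and an assignment that ignores the capacity. In this assignment, the requests of scale $\tau$ of each car are within distance $\tau$ of it and lie on five paths from it of length at most $\alpha\tau$.*

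**Paper outline.** Section 3 describes the algorithms, Section 4 proves the ratios, and Section 5 concludes.

## 3 Algorithms

### 3.1 The hosting algorithm

The latencies of an optimal solution satisfy the hypothesis of Lemma 4 with $\alpha=1$. Hence line 1 below gives $\sum_j\tau_j=O(\mathrm{OPT})$.

> **Algorithm 1 (hosting)**
>
> 1. Apply Lemma 4 with $\alpha=1$.
> 2. For each $\tau$, partition the requests of scale $\tau$ into *groups*. To do so, repeatedly run the orienteering algorithm on the remaining ones, with a free start and length bound $\tau$, and make the visited requests a group.
> 3. For each $\tau$ and each $N=1,2,4,\dots$, assign the groups of scale $\tau$ and size in $[N,2N)$ to cars, at most 30 per car. Each group must go to a car that received one of its members in line 1. That car hosts the whole group.

**Lemma 5.**

*(i) A path of length at most $\tau$ contains fewer than $6N$ requests from groups of scale $\tau$ and size less than $2N$.*

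*(ii) Line 3 can be carried out, and each request $j$ is within $2\tau_j$ of its host.*

*(iii) The hosts can be routed with total latency $O(\mathrm{OPT})$.*

*Proof.* (i) All these requests were still available when the first group of size less than $2N$ was chosen. So that group has at least a third as many members.

(ii) Let each group $C$ give weight $1/|C|\le1/N$ to the line-1 car of each of its members. By (i), applied to five paths, each car receives weight at most 30. Now use Fact 2. One member of the group is within $\tau$ of the host, and the others are within $\tau$ of that member.

(iii) Fix a host. It can serve a group of scale $\tau$ by a closed walk of length at most $4\tau$. Let $N_\tau$ be the largest size class among its groups of scale $\tau$. Give a group of scale $\tau$ and class $N$ the deadline $\tau\sqrt{N_\tau/N}$, and serve the groups in order of deadline.

The groups with deadline at most $X$ take time at most $\sum_{\tau\le X}120\tau(1+2\log(X/\tau))=O(X)$. The total latency at this host is therefore
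$$\sum_\tau\sum_{N\le N_\tau}O\big(N\tau\sqrt{N_\tau/N}\big)=O\Big(\sum_\tau\tau N_\tau\Big).$$
Summing over the hosts gives $O(\sum_j\tau_j)$. ∎

### 3.2 The hub algorithm

A *hub* is a rooted tree whose vertices are placed at cars, possibly several at one car. Its edges point towards the root and have lengths as in a flow. Its vertices carry *ports*, where incoming arcs will be attached. Its *depth* is the greatest length of a path to the root. The *load* of a family of hubs is the maximum, over all cars, of the number of ports and entering edges at the vertices placed at that car.

Fix a power of two $T$, and put
$$r=T/L,\qquad \rho_h=16\cdot4^h r\quad(0\le h\le J).$$
Thus $\rho_J=64T$. For $q\in Q\setminus\{1\}$ we build families $\mathcal H^h(q)$ of hubs with $q$ ports.

A *type* for $q$ is a tuple $(q_1,q_2,q_3,q_4)\in Q^4$ with
$$\max\{2,\;q/(2L)^4\}\le q_1q_2q_3q_4\le q.$$
Index $i$ is *active* if $q_i\ge2$. We write $n_i=q_1\cdots q_{i-1}$, so the first active index has $n_i=1$.

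> **Algorithm 2 (hubs at scale $T$)**
>
> 1. For each $q\in Q\setminus\{1\}$, take $2L^{13}$ fresh copies of every car. While $q-1$ unused copies lie within $\rho_0$ of some car, arrange them in a complete binary tree with edges of length $4\rho_0$ and two ports per leaf. Add this hub to $\mathcal H^0(q)$.
> 2. For $h=1,\dots,J$, each $q\in Q\setminus\{1\}$ and each type for $q$:
>    - For each active $i$, fill a fresh *pool* $i$ with two copies of every hub in $\mathcal H^{h-1}(q_i)$.
>    - Look for a car such that every active pool $i$ has $n_i$ unused hubs with roots within $\rho_h$ of it. While there is one, use these hubs to build a new hub, as follows.
>    - The hub from the first active pool supplies the root. The $n_iq_i$ ports of the hubs from pool $i$ are replaced, one to one, by edges of length $4\rho_h$ from the roots of the hubs from the next active pool. Each port of the hubs from the last active pool is replaced by $q/(q_1q_2q_3q_4)$ ports.
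>    - Add four copies of each new hub to $\mathcal H^h(q)$.
> 3. Output $\mathcal H_T(q)=\mathcal H^J(q)$ for $q\ge2$. Let $\mathcal H_T(1)$ contain, for every car, a single vertex with one port.

**Lemma 6.** *Every hub in $\mathcal H_T(q)$ has depth $O(JT)$, and all its vertices are within $192T$ of its root. Each family $\mathcal H_T(q)$ has load at most $\kappa=2^{O(J^2)}$.*

*Proof.* By induction, all vertices of a hub in $\mathcal H^h(q)$ are within $3\rho_h$ of its root, since $2\rho_h+3\rho_{h-1}\le3\rho_h$. The same estimate shows that $4\rho_h$ is a valid length for the new edges.

Next, the depth is at most $12h\rho_h+4\rho_0\log q$. This is clear for $h=0$. For $h\ge1$, a path uses at most three new edges and one hub from each active pool. Its length is therefore at most
$$12\rho_h+4\cdot12(h-1)\rho_{h-1}+4\rho_0\sum_i\log q_i\le12h\rho_h+4\rho_0\log q.$$
For $h=J$ this is $O(JT)$, because $\log q\le L$.

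At level 0 the load is at most $4L^{13}$. At each later level there are at most $L^4$ types, each with at most four pools holding two copies of a previous family. Ports are multiplied by at most $(2L)^4$, and new hubs are copied four times. So each level multiplies the load by $L^{O(1)}$, and $L^{O(J)}=2^{O(J^2)}$. ∎

### 3.3 The hub transportation algorithm

Let $F$ be a minimum-cost assignment of the surplus units to distinct free seats, and let $w(F)$ be its cost. Let $f(u)$ be the part of this cost due to the units of car $u$. Put $\Phi(u)=2L^2f(u)$. The *batch size* $\sigma_T(u)$ is the smallest power of two that is at least
$$\min\{a,\ \max\{1,\ \Phi(u)/T\}\}.$$
Here $T$ ranges over the powers of two between $1/L$ and $c_0\,a|R|\max w$, for a sufficiently large absolute constant $c_0$.

A *plan* sends the surplus units to distinct free seats. A unit at car $v$ can reach a seat of car $k$ in two ways.

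- **Directly**, at price $L\cdot w(v,k)$.
- **Through a hub**, at price $T$. The unit chooses a scale $T$, an *anchor* car $u$ with $w(v,u)\le T/L$, and a hub in some $\mathcal H_T(q)$ whose root is within $256T$ of both $u$ and $k$. Its *class* is then $(T,\sigma_T(u),q)$.

In each class $(T,\sigma,q)$, at most $2\sigma q$ units may use any one hub, and at most $2\sigma q$ units may go to any one car.

A cheapest plan is an integral minimum-cost flow in a network with layers
$$v\to(T,u)\to(\text{hub},\sigma)\to(k,T,\sigma,q)\to k.$$
The last three layers have vertex capacities, and there are also direct arcs $v\to k$.

> **Algorithm 3 (hub transportation algorithm, HTA)**
>
> 1. Run Algorithm 1, and compute $F$ and the batch sizes.
> 2. Run Algorithm 2 for every scale $T$.
> 3. Compute a plan of minimum price.
> 4. Convert the plan into a balancing flow by Lemma 7.
> 5. Convert the flow into an allocation by Lemma 3.

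**Lemma 7.** *A plan of price $\Pi$ can be converted into a balancing flow of width $2^{O(J^2)}$ and cost $O(J\Pi+w(F)+|R|)$. If all units travel directly, the width is at most 4 and the cost is $O(\Pi+|R|)$.*

*Proof.* *Direct units.* Classify them by the smallest power of two $\ell\ge\max\{w(v,k),1/L\}$. For each $\ell$, form one bin per destination, gather with length $2\ell$, and ship on arcs of length $\ell$. This costs $O(Lw(v,k)+1)$ per unit and has width at most 4.

Now fix a class $(T,\sigma,q)$, and let $x_k$ be the number of its units destined for $k$. Apply Lemma 2 with the anchors as origins and $\theta=\sigma/L^5$. Every unit is still located within $513T$ of its destination. All shipping arcs below have length $2^{10}T$.

*Units set aside.* Form one bin per destination, gather with length $2^{11}T$, and ship. This costs $O(LT)$ per unit.

*The other units.* Call the units with a common anchor and destination a *piece*. Car $k$ has at most $1+L^5x_k/\sigma$ pieces. Gather the pieces, as bins, with length $2T/L$. This costs at most $2T$ per unit.

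Next, make a forest of the plan's flow from hubs to destinations in this class. Each destination selects a child hub if it has one, and its parent hub otherwise. A hub can be selected only by its parent and by children that receive all their flow from it. So the destinations selecting one hub satisfy $\sum x_k\le4\sigma q$.

Ship one piece of each destination directly to it, and ship its other pieces to its selected hub. A hub receives at most $4L^5q$ pieces, which we spread evenly over its $q$ ports. By Lemma 6, the distance to a port is at most $(513+256+192)T\le2^{10}T$. The units follow the hub edges to the root, which sends one arc to each destination that selected the hub. This costs $O(JT)$ per unit.

*Width.* A class contributes $O(L^5\kappa)$ arcs entering any car. There are $O(L^2)$ classes per scale, and any one arc length is used by $O(J)$ scales. The width is therefore $2^{O(J^2)}$.

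*Cost of the units set aside.* Fix an anchor $u$. If $T\ge\Phi(u)$, then $\theta<1$ and nothing is set aside. Otherwise $\sigma_T(u)\,T\le2\min\{aT,\Phi(u)\}$. The anchor occurs in at most $L$ classes per scale, so its total cost is at most
$$\sum_{T<\Phi(u)}L\cdot\frac{\sigma_T(u)}{L^5}\cdot O(LT)=O(L^{-3})\sum_{T<\Phi(u)}\min\{aT,\Phi(u)\}=O\big(\Phi(u)/L^2\big)=O(f(u)).$$
Indeed, the last sum has $O(L)$ terms equal to $\Phi(u)$, and its other terms decrease geometrically. Summing over $u$ gives $O(w(F))$. ∎

**Remark.** HTA is deterministic and runs in polynomial time. The number of scales is polynomial in the input length. Every hub vertex has a port or an entering edge, so a hub family has size $O(\kappa|D|)$, and $\kappa=O(a)$.

## 4 Approximation results

### 4.1 Approximation results for $\mathrm{CS}_{lat,s=t}$

We must show that a plan of price $O(\mathrm{OPT})$ exists. We begin by turning an optimal solution into a flow.

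**Lemma 8.** *There is a balancing flow $G$ of cost $O(\mathrm{OPT})$ and width at most $7L^5$, all of whose arcs have length at least $1/L$.*

*Proof.* For every request we move one unit from its host to its car in an optimal solution. Let $T_j$ be the smallest power of two that is at least both $\tau_j$ and the optimal latency of $j$. Then $\sum_jT_j=O(\mathrm{OPT})$, and the host of $j$ is within $3T_j$ of its optimal car.

Fix $T$. The requests with $T_j=T$ that car $k$ serves in the optimum lie on a path of length at most $T$. Cut this path into at most $L$ *segments* of length at most $T/L$. All shipping arcs below have length $4T$.

*Requests with $\tau_j\le T/L$.* Form one bin per segment. The hosts in a bin are pairwise within $5T/L$. Gather with length $8T/L$ and ship. This costs $O(T)$ per unit, and each car receives at most $2L$ shipping arcs.

*Requests with $\tau_j>T/L$.* Treat each scale $\tau$ and each size class $N\in Q$ separately, counting all groups of size at least $\max Q$ in the class $N=\max Q$. A car is due at most $6LN$ such units. For the top class this holds because $a<2N$. For the other classes, apply Lemma 5(i) to each segment.

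Apply Lemma 2 with the groups as origins and $\theta=N/L^2$. The units not set aside reach each car on at most $1+6L^3$ arcs, at cost $4T$ per unit. For the units set aside, form one bin per destination, gather with length $8T$, and ship.

A group of scale $\tau$ occurs in this case only for $T<L\tau$. Over all $T$, its units set aside therefore cost at most $\sum_{T<L\tau}O(LT)\,N/L^2=O(\tau N)$. Summed over the groups, this is $O(\sum_j\tau_j)$.

There are at most $L^2$ pairs $(\tau,N)$ for each $T$. So the width is at most $2+2L+L^2(6L^3+5)\le7L^5$. ∎

The next two lemmas show that the hubs, although built without knowledge of $G$, can replace the merging that $G$ performs. Fix $T$, and let $r$ and $\rho_h$ be as in Section 3.2.

Consider disjoint rooted trees with at most $a$ leaves each. The roots are in layer $4^J$, the leaves are in layer 0, and each child is one layer below its parent. A vertex with $c\ge1$ children owns $c-1$ *tokens*, and each token is located at a car.

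An *$h$-block* consists of a vertex whose layer is a positive multiple of $4^h$, together with its descendants in the next $4^h$ layers. The vertices in its lowest layer are its *ends*. Its tokens are those owned by its other vertices. We call the collection a *token forest* if

- no car holds more than $L^{13}$ tokens, and
- for every $h$, any two tokens of an $h$-block are within $\rho_h/4$ of each other.

**Lemma 9.** *Given a token forest, $h\le J$ and $q\in Q\setminus\{1\}$, the $h$-blocks with at least $q$ ends can be mapped injectively to $\mathcal H^h(q)$. The root of each image is within $3\rho_h$ of every token of its block.*

*Proof.* We use the following consequence of Hall's theorem. Suppose every hub consumes exactly $m$ items, and every block has at least $m$ private items that were consumed. Then the blocks can be matched to distinct hubs, each containing an item of its block.

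Let $h=0$. Reserve two of the copies in line 1 of Algorithm 2 for each token. A block then has at least $2(q-1)$ private copies, pairwise within $\rho_0/4$. When the loop stops, fewer than $q-1$ of them are unused, so the matching exists. The root of the matched hub is within $2\rho_0+\rho_0/4$ of every token of the block.

Let $h\ge1$. View an $h$-block $B$ as a tree of height 4 whose inner vertices are the top vertices of $(h-1)$-blocks. We first find a type and a subtree in which every vertex at depth $i-1$ has exactly $q_i$ children.

Work upwards from depth 3. At each depth, classify the vertices that have surviving children by the largest power of two not exceeding the number of those children. Keep the class with the most surviving ends below it, and trim its vertices to exactly that many children. Each depth loses a factor of at most $2L$, so $q_1q_2q_3q_4\ge q/(2L)^4$. If the product exceeds $q$, halve entries until it equals $q$. If it equals 1, use instead the union of the paths to two ends, which has product 2. In all cases we obtain a type for $q$.

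For each active $i$, the subtree contains $n_i$ different $(h-1)$-blocks with at least $q_i$ ends. By induction, their images give $B$ a set of $2n_i$ private members of pool $i$. Each of these sub-blocks has a token, which is also a token of $B$. So the roots of these members are within $3\rho_{h-1}+\rho_h/4=\rho_h$ of every token of $B$.

When the loop for this type stops, some active pool $i$ has fewer than $n_i$ unused private members of $B$. So at least $n_i$ were consumed. Apply the matching argument to the blocks with the same type and the same $i$. The four copies of each new hub accommodate the four values of $i$. Finally, the root of the matched hub is within $2\rho_h$ of the root of a private member of $B$, and hence within $3\rho_h$ of every token of $B$. ∎

**Lemma 10.** *Consider walks between cars in which every step has a length at least the distance it covers. Suppose that*

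- *each walk has length at most $T+r$;*
- *at most $a$ walks end at any car;*
- *each car is entered by steps longer than $r$ from at most $L^8$ different cars.*

*Then the starts and ends of the walks can be re-paired so that the following holds. If an end $k$ is now paired with $m_k$ different start cars, then $k$ has a hub of its own in $\mathcal H_T(q)$, where $m_k/2<q\le m_k$. The root of this hub is within $256T$ of $k$ and of each of these start cars.*

*Proof.* *Layers.* Give a point of a walk the level $\lfloor y/r\rfloor$, where $y$ is the remaining length of the walk. For each level $z$ that occurs, keep its first and last point, which may coincide, and put them in layers $2z+1$ and $2z$. Put an extra copy of the start in layer $4L=4^J$, which exceeds $2L+3$.

Call a pair (car, layer) a *state*. Each walk has become a sequence of states descending from layer $4^J$ to layer 0. An arc that descends $y$ layers joins cars at distance at most $2ry$. An arc between cars at distance more than $r$ is a step of the original walk. Send one unit along each sequence, and make a forest of the resulting flow.

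*Tokens.* Give every arc of this forest one token. If the arc covers a distance of at most $r$, locate the token at the endpoint that is the child in the rooted forest. Otherwise locate it at the head. Every token is then within $r$ of the head of its arc. A car holds at most $(4L+1)+(4L)^2L^8\le L^{13}$ tokens.

*Re-pairing.* Process the states from the top layer down. Each state concatenates the ordered lists of units arriving on its arcs; a top state lists its own units. It then cuts its list into consecutive intervals for its outgoing arcs. This determines the new pairing.

The paths of the units arriving at $(k,0)$ form a tree with root $(k,0)$ and $m_k\le a$ leaves. In the list of any state $x$ of this tree, the units bound for $k$ are consecutive. This follows by induction backwards along the unique path from $x$ to $(k,0)$.

Hence, if these units enter $x$ on $c$ arcs, they include the first unit of at least $c-1$ of those arcs. Let $x$, as a vertex of the tree of $k$, own the tokens of $c-1$ such arcs. An arc has only one first unit, so no token is owned twice.

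*Applying Lemma 9.* Take disjoint copies of these trees, and subdivide the arcs that skip layers. Consider two vertices that own tokens of one $h$-block. They and their lowest common ancestor are states, and each is within $2r(4^h-1)$ of that ancestor. Their tokens are therefore within $4r(4^h-1)+2r\le\rho_h/4$ of each other. So we have a token forest, in which each tree is a $J$-block.

Every state in the tree of $k$ is within $2r\cdot4L=8T$ of $k$. If $m_k\ge2$, Lemma 9 gives $k$ its own hub, with root within $3\rho_J+r+8T\le201T$ of $k$. This root is within $209T$ of the start cars. If $m_k=1$, use the single-vertex hub at $k$. ∎

It remains to arrange that no anchor sends more than its batch size to any one car. This may fail for the paths of $G$, so we splice them together using $F$. The cutting rule below is a discrete form of F. Riesz's rising sun lemma.

**Lemma 11.** *We have $w(F)\le\mathrm{cost}(G)$, and there is a plan of price at most $5\,\mathrm{cost}(G)$.*

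*Proof.* Decompose $G$ into unit paths and cycles. Since $G$ is balancing, we can select for each surplus unit a path to a free seat, with all these seats distinct. The total length of the selected paths is at most $\mathrm{cost}(G)$, which proves the first claim.

These paths and the edges of $F$ form alternating chains and cycles. Number the units in each so that the path of unit $i$ ends at the $F$-seat of unit $i+1$. Let $p_i\ge1/L$ be the length of the path of unit $i$, and let $g_i$ be the length of its $F$-edge.

*Step 1: cheap parts of $F$.* If a cycle satisfies
$$\sum g_i\le\frac5L\sum p_i,\tag{1}$$
send all its units directly to their $F$-seats. In each chain, do the same for the longest prefix that satisfies (1). These units pay at most $5\sum p_i$.

Renumber the rest of each chain from 1, and put $p_0=0$. Every non-empty prefix now violates (1). Extend each remaining cycle periodically to all integer indices.

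*Step 2: runs.* Define $S_0=0$ and $S_i-S_{i-1}=p_{i-1}/L-g_i$. Call unit $i$ a *leader* if $S_i<S_x$ for all $x<i$. In a chain, unit 1 is a leader. In a cycle, $S$ falls by a fixed positive amount per period, so leaders exist and repeat periodically. A *run* consists of a leader and the units after it, up to but excluding the next leader.

Consider a run $i,\dots,i'$, and put $P=p_i+\dots+p_{i'}$. Since $S_{i'}\ge S_i$, we have
$$g_{i+1}+\dots+g_{i'}\le P/L.\tag{2}$$
Send the non-leaders directly to their $F$-seats, at total price at most $P$. Give the leader the walk that follows the paths of $i,\dots,i'$, joined by the reversed $F$-edges of $i+1,\dots,i'$. The run thus fills exactly the seats at the ends of its own paths.

The *scale* of the run is the power of two $T$ such that this walk has length in $(T/2,T]$. By (2), $P\le T<4P$. So $T$ lies in the range of Section 3.3, and every $F$-step of the walk has length at most $r=T/L$.

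*Step 3: anchors.* For a leader $i$ of scale $T$, take the largest $x\le i$ with
$$\sum_{y=x}^i(p_{y-1}+g_y)>r.$$
Call the units $x,\dots,i$ its *window*. In a cycle such an $x$ clearly exists. If it did not exist in a chain, then (2) would give $g_1+\dots+g_{i'}\le r+P/L\le5P/L$, and this prefix would satisfy (1).

Windows have three properties.

- Every unit in the window is within $r$ of the leader, measured along the chain or cycle. This follows from the maximality of $x$.
- The $F$-edges of the window have total length more than $r/(L+1)\ge T/(2L^2)$. Indeed, $S_i<S_{x-1}$ says that $\sum_{y=x}^ip_{y-1}<L\sum_{y=x}^ig_y$.
- Windows of the same scale are disjoint, and no window repeats a unit. A run of scale $T$ has a walk longer than $T/2\ge r$. So by the first property, a window contains no earlier leader of that scale, including a periodic copy of its own leader.

Assign each leader of scale $T$ fractionally to the cars of the units in its window, in proportion to the lengths $g_y$. By the last two properties, car $u$ receives weight at most $2L^2f(u)/T=\Phi(u)/T$. By Fact 2, each of these leaders gets an anchor within distance $r$, and car $u$ anchors at most $\lceil\Phi(u)/T\rceil$ of them.

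*Step 4: hubs.* Fix $T$. To the walk of each leader of scale $T$, prepend a step from its anchor. The steps longer than $r$ are arcs of $G$ with length in $(T/L,T]$. At most $7L^5\log L\le L^8$ such arcs enter any car, so Lemma 10 applies.

After the re-pairing, an anchor $u$ sends at most $\min\{a,\lceil\Phi(u)/T\rceil\}\le\sigma_T(u)$ leaders to any car $k$. So for each batch size $\sigma$, car $k$ receives at most $\sigma m_k<2\sigma q$ leaders. Route them through the hub of $k$. No other car uses that hub, so both capacity constraints of a plan hold.

Each leader pays $T<4P$, so its run pays at most $5P$. Together with Step 1, the price is at most $5\,\mathrm{cost}(G)$. ∎

**Theorem 12.** *For cars of equal speed and common capacity $a\ge3$ in any symmetric metric, HTA is a deterministic polynomial-time $O((\log\log a)^3)$-approximation algorithm for $\mathrm{CS}_{lat,s=t}$.*

*Proof.* By Lemmas 8 and 11, both $w(F)$ and the price of a cheapest plan are $O(\mathrm{OPT})$. Lemma 7 then gives a balancing flow of cost $O(J\cdot\mathrm{OPT})$ and width $2^{O(J^2)}$. By Lemmas 5(iii) and 3, the final allocation has latency $O(J^3\cdot\mathrm{OPT})$. ∎

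### 4.2 Approximation results for $\mathrm{CS}_{lat}$

We use the metric on pairs of locations, as Gupta et al. [7] do for the $k$-forest problem. Hubs are not needed here.

**Theorem 13.** *For cars of equal speed and common capacity $a\ge3$ in any symmetric metric, $\mathrm{CS}_{lat}$ has a deterministic polynomial-time $O(\sqrt a)$-approximation algorithm.*

*Proof.* Form a single-stop instance with request $j$ at $(s_j,t_j)$ and car $k$ at $(d_k,d_k)$. The distance between two pairs is the sum of the two coordinate distances. OPT still refers to the original instance. Let $\ell^*_j$ be twice the latency of $j$ in an optimal solution.

Fix a car and a number $X$. Represent each of its requests with $\ell_j^*\le X$ by its pick-up and drop-off times. This gives at most $a$ points in $[0,X/2]^2$, with the car at the origin. Distances between pairs are at most the $\ell_1$-distances between these points. Sweeping the square in $\lceil\sqrt a\rceil$ strips visits all the points within length $2\lceil\sqrt a\rceil X$. So Lemma 4 applies with $\alpha=2\lceil\sqrt a\rceil$.

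Use the assignment of Lemma 4 as the hosts. Traversing the paths in order of scale gives total latency $O(\alpha\sum_j\tau_j)=O(\sqrt a\cdot\mathrm{OPT})$.

The host of $j$ is within $\tau_j+\ell_j^*$ of its optimal car. Decomposing these moves into paths, as in Lemma 11, gives $w(F)=O(\mathrm{OPT})$. Send all surplus units directly according to $F$, at price $Lw(F)$. Lemmas 7 and 3 give a feasible single-stop solution of latency $O((\sqrt a+L)\mathrm{OPT})=O(\sqrt a\cdot\mathrm{OPT})$.

Finally, we convert each route back. Serve the requests of latency zero at once. For $X=1,2,4,\dots$, consider the requests whose single-stop latency is in $(X/2,X]$. Visit their pick-up locations on one closed walk, and then their drop-off locations on another. By projecting the single-stop route, each walk has length at most $2X$. These requests are therefore delivered by time $8X$, so latencies grow by a factor of at most 16. ∎

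### 4.3 Approximation results for Freeze-Tag

In the Freeze-Tag problem, $n$ robots lie in a metric space and one of them, $v_0$, is awake. A solution is a spanning tree rooted at $v_0$ in which $v_0$ has one child and every other robot has at most two. The goal is to minimize the depth [1].

**Theorem 14.** *Freeze-Tag with $n\ge3$ robots in any symmetric metric has a deterministic polynomial-time $O((\log\log n)^3)$-approximation algorithm.*

*Proof.* Scale the distances to integers, and assume that the optimum $T^*$ is positive. Regard the robots as cars and put $a=n$. Take the first $T\in\{1,2,4,\dots\}$ for which all robots are within $T$ of $v_0$ and some hub at scale $T$ has more than $n/2$ ports and its root within $256T$ of $v_0$. Lemma 10, applied to the $n$ paths towards $v_0$ in an optimal tree, shows that $T<2T^*$.

Attach the robots to the ports, at most two per port, and join the root of the hub to $v_0$. By Lemma 6 we obtain a digraph on the robots with in-degree at most $2\kappa+1$, in which every robot reaches $v_0$ within length $O(JT)$. Take a shortest-path tree towards $v_0$.

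Replace the children of each vertex $v$ by a balanced binary heap ordered by distance from $v$, and attach only the top of the heap to $v$. Every heap edge above a former child $u$ has length at most $2w(u,v)$. So the depth grows by a factor of $O(\log\kappa)=O(J^2)$.

Now $v_0$ has one child, and every other vertex has at most three. Repeat the operation with sorted paths in place of heaps. This leaves at most two children per vertex and multiplies the depth by at most 5. The final depth is $O(J^3T^*)$. ∎

## 5 Conclusions

For cars of equal speed and capacity, the ratio for total latency improves from $a$ to $O((\log\log a)^3)$ for single-stop requests, and to $O(\sqrt a)$ for general requests. The hidden constants are large, so the improvement is asymptotic. Two directions remain open.

**A constant ratio.** We do not settle whether $\mathrm{CS}_{lat,s=t}$ has a constant-factor approximation. One factor of $\log\log a$ in Theorem 12 comes from the depth of the hubs, and two come from their load.

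**Different speeds or capacities.** Lemma 3 lets any car take over requests from any other, and this uses both equal speeds and equal capacities. The transportation algorithm of [11] allows different speeds, whereas our results do not.

## A Omitted proofs

### A.1 Proof of Lemma 1

Make a forest of the bipartite flow from cars to bins. A bin has at most one parent car and at most $a$ child cars. Arrange the child cars in a binary tree of height at most $\log a$, and move their units of this bin to its root. The bin now lies on that root and on its parent car. Every car is a child of at most one bin, so the width is at most 2. ∎

### A.2 Proof of Lemma 2

Make a forest of the flow from origins to destinations. At each origin, set aside the units on the arc to its parent if there are fewer than $\theta$ of them. A destination has at most one parent, and each of its remaining children sends it at least $\theta$ units. ∎

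### A.3 Proof of Lemma 3

*Reducing the in-degree.* Make a forest of the flow. For each car $v$, sort the children that send flow to $v$ into sets according to arc length. Arrange each set in a binary tree of height at most $\log\Delta$. Link the root of each tree to the root for the next smaller length that occurs, and link the last root to $v$. Reroute the flow of the children along these links.

A unit that used an arc of length $\ell$ now travels a distance of at most $2\ell(\log\Delta+2)$. The new support is again a forest. Each car has at most five entering arcs: one from its old parent, one from its old children, and three from its old siblings.

*Allocating the requests.* A *parcel* is a non-empty set of requests with a common host. It is *small* if it has fewer than $a/11$ members. Initially, the requests of each host form one parcel.

Process the cars in topological order. We maintain that each arc carries no more requests than its amount, and at most two small parcels. A car therefore holds at most 11 small parcels, with fewer than $a$ requests among them.

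The car lists its requests parcel by parcel, small parcels first. It keeps the first $a$ requests, or all of them if there are fewer. It cuts the rest of the list into consecutive intervals for its outgoing arcs. These arcs have enough room because the flow is balancing. Each interval consists of whole parcels that are not small and at most two fragments, so the invariant is preserved.

A car keeps at most 11 small parcels, 11 other whole parcels and one fragment. Its requests thus come from at most 23 hosts. Moreover, the distances from the host of each request to its final car sum to $O(c\log(2\Delta))$.

*Routing.* For each of these hosts, consider the path that leads from the car to the host and then follows the host's route. We interleave these at most 23 paths by doubling, as in [4]. For $X=1,2,4,\dots$, the car traverses the longest prefix of length at most $X$ of each path and returns. A request at position $y$ on its path is reached by time $O(y+1)$. Summing over the requests proves the lemma. ∎

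### A.4 Proof of Lemma 4

For $\tau=1,2,4,\dots$, perform five rounds. In a round, each car in turn runs the orienteering algorithm from its location, with length bound $\alpha\tau$, on the unassigned requests within distance $\tau$ of it. It receives the visited requests, and they get scale $\tau$.

Suppose a round starts with $Y$ unassigned requests that have $\ell_j^*\le\tau$, and assigns $Z$ requests in total. At least $Y-Z$ of the former stay available throughout the round. Each car could have visited all of those that belong to it in the assumed assignment. Hence $Z\ge(Y-Z)/3$, that is, $Z\ge Y/4$.

Let $U_\tau$ be the number of requests left after phase $\tau$, with $U_{1/2}=|R|$. Let $U^*_\tau$ be the number of requests with $\ell^*_j>\tau$. Each round reduces the excess of the number of unassigned requests over $U^*_\tau$ by at least a quarter. Since $(3/4)^5<1/4$, we obtain
$$U_\tau\le U^*_\tau+U_{\tau/2}/4.$$
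So the process ends after polynomially many phases. Multiplying by $\tau$ and summing over $\tau\ge1$ gives
$$\sum_\tau\tau U_\tau\le2\sum_\tau\tau U^*_\tau+\frac{|R|}2\le4\sum_j\ell_j^*+\frac{|R|}2.$$
Finally, $\sum_j\tau_j\le\sum_\tau\tau U_{\tau/2}=|R|+2\sum_\tau\tau U_\tau=O(|R|+\sum_j\ell^*_j)$. ∎
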